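# Sharp thresholds for the asymptotic local exactness of a logarithmically smoothed k-th power penalty function

Claude

*Autonomous unpublished manuscript*

## Abstract

For $k>1$ the $k$-th power penalty function is differentiable and generally inexact. We show that its logarithmic smoothing, due to Binh and Yan, nevertheless has local minimizers that converge to a constrained solution while the penalty parameter $\rho$ stays fixed, and we determine the worst-case size of $\rho$. Consider a strict local solution of a problem with $m$ constraints, at which the $l_1$ penalty function of the objective $f^k$ is exact with least parameter $\Lambda$. Then every $\rho>R_m\Lambda$ suffices, where $R_m\sim(m/\ln m)^{1-1/(2k)}$ is explicit. For $C^1$ problems this factor is optimal for every $m$. For convex programs with a unique solution, it can be replaced by $1$ if the multiplier is unique and by $42$ if the multiplier set has dimension one. In contrast, linear programs with two-dimensional multiplier sets attain $R_m$ asymptotically. For convex programs with a unique solution and $\rho>R_m\Lambda$, we also give a continuation algorithm with fixed $\rho$ that converges from any starting point.

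## 1 Introduction

This paper concerns the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,\quad x\in\mathbb R^n,
$$

where $f\ge0$ and $g_1,\dots,g_m$ are continuously differentiable. Throughout,

$$
k>1,\qquad q=\frac{2k}{2k-1}\in(1,2),\qquad h=f^k,\qquad t^+=\max\{t,0\}.
$$

Zangwill's $l_1$ penalty function [14], applied to the objective $h$, is $h+c\sum_i g_i^+$. For a local solution $x^*$ of $(P)$ we write $h^*=h(x^*)$ and

$$
\Lambda=\inf\Big\{c\ge0:\ x^*\text{ is a local minimizer of }h+c\sum_i g_i^+\Big\}.
$$

Finiteness of $\Lambda$, and its relation to Lagrange multipliers, are classical topics [5, 8]. The $k$-th power penalty function, studied in [13] among other places, can be written as

$$
F(x,\rho)=h(x)+\rho\sum_i (g_i^+(x))^k .
$$

Since $\nabla F(x^*,\rho)=\nabla h(x^*)$, it is not exact for any $\rho$ unless $\nabla h(x^*)=0$.

Binh and Yan [2] replaced $F$ by $F_\epsilon(x,\rho)=h(x)+\rho\sum_i p_\epsilon^k(g_i(x))$, where, after collecting constants,

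$$
p_\epsilon^k(t)=
\begin{cases}
0,& t\le0,\\[2pt]
\Big(1+\dfrac1{k\epsilon^{k-1}}\Big)\dfrac{t^{2k}}{2\epsilon^k},&0\le t\le\epsilon,\\[6pt]
t^k+\epsilon\ln\dfrac t\epsilon-\dfrac{\epsilon^k}2+\dfrac\epsilon{2k},&t\ge\epsilon .
\end{cases}\tag{1}
$$

Their algorithm decreases $\epsilon$ and increases $\rho$ geometrically. For $k>1$ there seems to be nothing to smooth. However, the slope of (1) at $t=\epsilon$ tends to $1$, although $p^k_\epsilon(t)\to(t^+)^k$ locally uniformly. This raises a question. *Can this smoothing recover $x^*$ with a fixed penalty parameter, when the function it approximates cannot? If so, how large must the parameter be?*

Earlier fixed-parameter results for smoothing start from a penalty function that is already exact. Pinar and Zenios [11] and Lian [10] smoothed the $l_1$ penalty function. Zuo et al. [15] recently obtained complexity bounds for a smoothed Euclidean-norm penalty under a regularity condition. In Dolgopolik's general theory, exactness of a parametric penalty function forces exactness of the underlying one [7, Proposition 3.1]. Auslender et al. [1] analyzed penalties of the form $\epsilon\,\theta(t/\epsilon)$ with convex $\theta$.

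The relevant part of (1) is nonconvex and vanishes in the limit, so these results do not apply. Some finite threshold is plausible, because on $[0,\epsilon]$ the function (1) is a classical penalty with a large weight. The main issue is the size of that threshold.

Call $\rho$ *admissible* if $F_\epsilon(\cdot,\rho)$ has local minimizers tending to $x^*$ as $\epsilon\downarrow0$. Let $R_m>1$ be the root of

$$
R^q(q\ln R-1)=m-1 .\tag{2}
$$

Then $R_m\sim(m/\ln m)^{1/q}$ as $m\to\infty$. We prove the following.

* At a strict local solution with $\Lambda<\infty$, every $\rho>R_m\Lambda$ is admissible. For each $m$, no smaller factor works for all $C^1$ problems.
* For a convex program with a unique solution, the factor can be taken to be $1$ if the multiplier set is a point, and $42$ if it has dimension one. These factors do not depend on $m$, $n$ or $k$.
* For linear programs with a unique solution and a two-dimensional multiplier set, the worst-case factor is $(1-o(1))R_m$.

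To our knowledge these thresholds are new. Several of the underlying ideas come from elsewhere. Local minimizers that are invisible in a variational limit are a theme of [4]. Lemma 2.5 adapts the Kohn–Sternberg argument [9] for the persistence of strict local minimizers. Algorithm 3.1 is in the spirit of graduated nonconvexity [3]. The examples were suggested by the successive failure of threads in a loaded bundle [6].

Section 2 establishes the sufficient thresholds and Section 3 treats the algorithm. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2 Exactness of the smoothed nonlinear penalty function

Define $A(s)=B(s)=0$ for $s\le0$, and

$$
A(s)=\begin{cases}s^{2k}/2,&0\le s\le1,\\ s^k-\frac12,&s\ge1,\end{cases}
\qquad
B(s)=\begin{cases}s^{2k}/(2k),&0\le s\le1,\\ \ln s+\frac1{2k},&s\ge1.\end{cases}
$$

Put $\psi=B'$. Thus $\psi(s)=\min\{s^{2k-1},1/s\}\le1$ for $s>0$. For $0<y\le1$, the solutions of $\psi(s)=y$ are $y^{q-1}$ and $1/y$. Scalar functions act on vectors componentwise.

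**Lemma 2.1.** *We have $p^k_\epsilon(\epsilon s)=\epsilon\, b_\epsilon(s)$, where $b_\epsilon=B+\epsilon^{k-1}A\ge B$. Moreover,*

$$
0\le (p_\epsilon^k)'(t)-\psi(t/\epsilon)\le k(t^+)^{k-1}.\tag{3}
$$

*Proof.* Substitute $t=\epsilon s$ in (1), and use $0\le A'(s)\le k(s^+)^{k-1}$. ∎

Set

$$
\Delta(R)=\ln R-\frac1q-\frac{m-1}{qR^q}.
$$

This function is strictly increasing and vanishes at $R_m$.

**Lemma 2.2.** *(a) If $0\le y\le1$, $s\ge0$ and $ys\le1$, then $B(s)-ys\ge-y^q/q$, with equality exactly when $s=y^{q-1}$.*

*(b) Let $R>1$, $y\in[0,1/R]^m$ and $s\in[0,R]^m$, with $s_i=R$ for some $i$. Then*

$$
\sum_j\big(B(s_j)-y_js_j\big)\ \ge\ \ln R-\frac1q-\frac1q\sum_{j\ne i}y_j^q\ \ge\ \Delta(R).
$$

*Proof.* Part (a) is clear for $y=0$. For $y>0$, the derivative $\psi(s)-y$ is negative on $(0,y^{q-1})$ and positive on $(y^{q-1},1/y)$, and the value at $y^{q-1}$ is $-y^q/q$. For (b), apply (a) to each $j\neq i$, and note that $B(R)-y_iR\ge B(R)-1=\ln R-1/q$. ∎

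**Definition 2.3.** A number $\rho>0$ is *admissible* at $x^*$ if, for every sufficiently small $\epsilon>0$, the function $F_\epsilon(\cdot,\rho)$ has a local minimizer $x_\epsilon$, and these points can be chosen so that $x_\epsilon\to x^*$ as $\epsilon\downarrow0$.

**Theorem 2.4.** *Let $x^*$ be a strict local solution of $(P)$ with $\Lambda<\infty$. Then every $\rho>R_m\Lambda$ is admissible. The local minimizers can be chosen so that $g^+(x_\epsilon)=O(\epsilon)$ and $0\le h^*-h(x_\epsilon)\le m\rho\epsilon$.*

*Proof.* Choose $c>\Lambda$ with $R:=\rho/c>R_m$. Take a closed ball $X$ about $x^*$ on which

$$
h\ge h^*-c\sum_i g_i^+,\tag{4}
$$

and in which $x^*$ is the only feasible point with $h\le h^*$. Let $x_\epsilon$ minimize $F_\epsilon(\cdot,\rho)$ over $\{x\in X:\max_i g_i(x)\le R\epsilon\}$. Then

$$
h(x_\epsilon)\le F_\epsilon(x_\epsilon,\rho)\le h^* .
$$

Every cluster point of $x_\epsilon$ as $\epsilon\downarrow0$ is therefore feasible with $h\le h^*$, so $x_\epsilon\to x^*$.

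With $s=g^+(x_\epsilon)/\epsilon$, Lemma 2.1 and (4) give

$$
0\ge\frac{F_\epsilon(x_\epsilon,\rho)-h^*}{\rho\epsilon}\ge\sum_i\Big(B(s_i)-\frac{s_i}R\Big).
$$

Since $\Delta(R)>0$, Lemma 2.2(b) shows that $s_i<R$ for all $i$. Hence $x_\epsilon$ is an unconstrained local minimizer for small $\epsilon$. The error bound follows from (4). ∎

**Remark 1.** For $k=2$ and $m=1,10,100,1000$, the factor $R_m$ is approximately $2.12,\ 4.83,\ 15.2,\ 58.3$.

**Remark 2.** Local minimization is essential. As $F_\epsilon\to F$ locally uniformly, limits of global minimizers of $F_\epsilon(\cdot,\rho)$ minimize $F(\cdot,\rho)$. They therefore differ from $x^*$ when $\nabla h(x^*)\ne0$. Note also that the inequality $p^k_\epsilon(t)\le (t^+)^k$, asserted in the proof of [2, Lemma 2.1], fails for large $t$. No estimate from [2] is used here.

We next study the role of the multipliers under the following assumption.

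**(C)** The functions $f,g_i$ are convex, $x^*$ is the unique solution of $(P)$, and the set

$$
M=\Big\{\lambda\ge0:\ \nabla h(x^*)+\sum_i\lambda_i\nabla g_i(x^*)=0,\ \ \lambda_ig_i(x^*)=0\ \text{for all } i\Big\}
$$

is nonempty.

Under (C), the function $h$ is convex, $\Lambda=\min_{\lambda\in M}\|\lambda\|_\infty$, and

$$
h(x)\ge h^*-\lambda\cdot g(x)\qquad(x\in\mathbb R^n,\ \lambda\in M).\tag{5}
$$

The convex function $\max\{h-h^*,g_1,\dots,g_m\}$ has the bounded sublevel set $\{x^*\}$, so all its sublevel sets are compact [12, Corollary 8.7.1]. In particular,

$$
h(x^j)\le h^*\ \text{ and }\ g^+(x^j)\to0\quad\Longrightarrow\quad x^j\to x^*.\tag{6}
$$

For given $\rho$, put $Y=M/\rho$ and

$$
J(s)=\sup_{y\in Y}\sum_i\big(B(s_i)-y_is_i\big),\qquad s\in\mathbb R^m_+ .
$$

**Lemma 2.5.** *Assume (C). Let $U$ be a bounded, relatively open subset of $\mathbb R^m_+$, with relative boundary $\partial U$. If $J(\bar s)<\inf_{\partial U}J$ for some $\bar s\in U$, then $\rho$ is admissible. In particular, $\rho$ is admissible if $J$ has a strict local minimizer on $\mathbb R^m_+$.*

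*Proof.* Let $v(t)=\inf\{h(x):g(x)\le t\}$. This function is proper and convex, with $v(0)=h^*$ and $\partial v(0)=-M$. By the compactness noted above, on $\mathbb R^m_+$ the infimum is attained and $v$ is lower semicontinuous.

The closure of the directional derivative $v'(0;\cdot)$ is the support function of $\partial v(0)$ [12, Theorem 23.2]. Since $v'(0;\cdot)$ is convex and finite on $\mathbb R^m_+$, it equals its closure at strictly positive vectors. Consequently

$$
J_\epsilon(s)=\frac{v(\epsilon s)-h^*}{\rho\epsilon}+\sum_i b_\epsilon(s_i)
$$

satisfies $J_\epsilon\ge J$ on $\mathbb R^m_+$, and $J_\epsilon(s)\to J(s)$ when $s$ is strictly positive.

Because $J(\bar s+\delta\mathbf 1)\le J(\bar s)+m\delta$, we may assume that $\bar s$ is strictly positive. For small $\epsilon$, a minimizer $s^\epsilon$ of $J_\epsilon$ on $\overline U$ then lies in $U$. Let $x_\epsilon$ attain $v(\epsilon s^\epsilon)$. We have $g^+(x_\epsilon)=\epsilon s^\epsilon$. Otherwise some positive coordinate of $s^\epsilon$ could be lowered slightly without changing $v$, which would decrease $J_\epsilon$.

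For $x$ near $x_\epsilon$, the vector $s=g^+(x)/\epsilon$ belongs to $U$. Therefore

$$
F_\epsilon(x,\rho)\ge h^*+\rho\epsilon J_\epsilon(s)\ge h^*+\rho\epsilon J_\epsilon(s^\epsilon)=F_\epsilon(x_\epsilon,\rho).
$$

By (6), $x_\epsilon\to x^*$. For the last assertion, take for $U$ a small relative ball and use the lower semicontinuity of $J$. ∎

**Theorem 2.6.** *Assume (C).*

*(a) No $\rho<\Lambda$ is admissible.*

*(b) If $M$ is a single point, every $\rho>\Lambda$ is admissible.*

*(c) If $\dim M=1$, every $\rho>42\Lambda$ is admissible.*

*Proof.* If $x_\epsilon\to x^*$ are stationary points, then by (3) the vectors $\rho\,(p_\epsilon^k)'(g(x_\epsilon))$ have a cluster point in $M\cap[0,\rho]^m$. This proves (a).

Now let $\rho>\Lambda$. Put $W(y)=\sum_j y_j^q/q$, and let $c$ minimize $W$ on $Y\cap[0,1]^m$.

Suppose first that $\|c\|_\infty<1$. By convexity $c$ minimizes $W$ on $Y$, so $\bar s=c^{q-1}$ satisfies $\bar s\cdot(y-c)\ge0$ for all $y\in Y$. Thus the inequality $J(s)\ge\sum_j(B(s_j)-c_js_j)$ is an equality at $\bar s$. By Lemma 2.2(a), $\bar s$ is a strict local minimizer of $J$, and $\rho$ is admissible. This proves (b), and reduces (c) to the case in which, say, $c_1=1$.

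Choose $y^\circ\in Y$ with $\|y^\circ\|_\infty<1/42$. Let $a=y^\circ+\theta(y^\circ-c)$, with $\theta\ge0$ maximal subject to $a\ge0$. The first coordinate gives $\theta\le1/41$, and hence $\|a\|_\infty\le1/41$. Since $Y$ is the intersection of an affine space with $\mathbb R^m_+$, we have $a\in Y$. By maximality of $\theta$, there is an index $i$ with $a_i=0<c_i$.

For $0\le t\le1$ put

$$
d=c-a,\qquad y(t)=a+td,\qquad w(t)=W(y(t)),\qquad P(t)=-w'(t).
$$

The point $y^\circ$ lies on this segment. The convex function $w$ is minimal at $t=1$, so $P$ is nonnegative and nonincreasing. If $d_j\ne0$, then $y_j(t)>0$ on $(0,1)$. Since $Y\subset a+\mathbb Rd$,

$$
d\cdot s=0\quad\Longrightarrow\quad J(s)=\sum_j\big(B(s_j)-y_js_j\big)\ \text{ for every }y\in Y.\tag{7}
$$

*Case 1: $P(1/e)\le e$.* On $(0,1)$ the function

$$
tw''(t)=(q-1)\sum_{j:\,d_j\ne0}d_j^2\,t^{q-1}\Big(\frac{a_j}t+d_j\Big)^{q-2}
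$$

is nondecreasing, because $1<q<2$ and $a_j\ge0$. Hence $u\mapsto P(e^{-u})$ is concave. Jensen's inequality yields

$$
W(y^\circ)-W(c)\le w(0)-w(1)=\int_0^\infty P(e^{-u})e^{-u}\,du\le P(1/e)\le e .
$$

Take $U=[0,42)^m$. By Lemma 2.2(b) and $\ln42>1+e$,

$$
\inf_{\partial U}J\ge\ln 42-1-W(y^\circ)>-W(c).
$$

Define $\bar s_1=1+P(1)/d_1$ and $\bar s_j=c_j^{q-1}$ for $j\ne1$. Then $d\cdot\bar s=0$. Also $\bar s\in U$, because $P(1)\le e$ and $d_1\ge40/41$. As $B(s)-s$ is nonincreasing, (7) with $y=c$ gives $J(\bar s)\le-W(c)$. Lemma 2.5 applies.

*Case 2: $P(1/e)>e$.* Put

$$
T(t)=-\frac1{c_i}\sum_{j\ne i}d_j\,y_j(t)^{q-1},\qquad \varphi(t)=y_i(t)T(t).
$$

Since $y_i(t)=c_it$, we have $\varphi(0)=0$ and $\varphi(t)\ge tP(t)$. In particular $\varphi(1/e)>1$. The function $\varphi$ is continuous on $[0,1]$ and real analytic on $(0,1)$. So there is $\bar t\in(0,1/e)$ such that $\varphi<1$ just to the left of $\bar t$ and $\varphi>1$ just to the right. Then $T(\bar t)=1/y_i(\bar t)>1$. It follows that $d_j\neq0$ for some $j\ne i$, and hence $T'<0$ on $(0,1)$.

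For $t$ near $\bar t$, define $s_i(t)=T(t)$ and $s_j(t)=y_j(t)^{q-1}<1$ for $j\ne i$. Then $d\cdot s(t)=0$, and (7) gives

$$
\Gamma(t):=J(s(t))=B(T(t))-y_i(t)T(t)-\frac1q\sum_{j\ne i}y_j(t)^q .
$$

Differentiating, we find $\Gamma'=(1-\varphi)T'/T$. Thus $\bar t$ is a strict local minimizer of $\Gamma$.

Every $s\ge0$ near $s(\bar t)$ has $s_i=T(t)$ for some $t$ near $\bar t$. Taking $y=y(t)$ in the definition of $J$ and using Lemma 2.2(a), we get $J(s)\ge\Gamma(t)$, with strict inequality unless $s=s(t)$. Hence $s(\bar t)$ is a strict local minimizer of $J$, and Lemma 2.5 applies. ∎

## 3 A smoothing algorithm with a fixed penalty parameter

Assume (C) and let $\rho>R_m\Lambda$. Fix $R>R_m$ with $R\Lambda\le\rho$. An upper bound on $\Lambda$ is enough to choose such a pair $\rho,R$. Write $\Delta=\Delta(R)>0$ and

$$
V_\epsilon=\{x:\max_i g_i(x)<R\epsilon\}.
$$

**Algorithm 3.1**

**Step 1:** Given any $x^0$, choose $\epsilon_0$ so large that $x^0\in V_{\epsilon_0}$ and $F_{\epsilon_0}(x^0,\rho)\le\rho\epsilon_0\Delta/2$. Put $C=2k+2k^2\epsilon_0^{k-1}(2R)^k$. Choose $\theta_j\in(0,1]$ with $\sum_j\theta_j=\infty$ and $mC\sum_j\theta_j^2<\Delta$. Set $j=0$.

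**Step 2:** Find any $x^{j+1}\in V_{\epsilon_j}$ such that
$$\nabla F_{\epsilon_j}(x^{j+1},\rho)=0,\qquad F_{\epsilon_j}(x^{j+1},\rho)\le F_{\epsilon_j}(x^j,\rho).$$

**Step 3:** Set $\epsilon_{j+1}=\epsilon_j/(1+\theta_j)$, increase $j$ by one, and return to Step 2.

Step 1 is possible because $F_\epsilon(x^0,\rho)\to h(x^0)$ as $\epsilon\to\infty$. One may take $\theta_j=1/(j+j_0)$ with $j_0$ large, which gives $\epsilon_j=\epsilon_0j_0/(j+j_0)$.

**Theorem 3.1.** *Assume (C), $R>R_m$ and $\rho\ge R\Lambda$ with $\rho>0$. Then Step 2 always has a solution. Whichever solutions are chosen, $x^j\to x^*$ and*

$$
\max_i g_i(x^{j+1})<R\epsilon_j,\qquad 0\le h^*-h(x^{j+1})\le m\rho\epsilon_j .
$$

*Proof.* Let $E_\epsilon(x)=(F_\epsilon(x,\rho)-h^*)/(\rho\epsilon)$. By (5) and Lemma 2.2(b),

$$
\max_i g_i(x)=R\epsilon\quad\Longrightarrow\quad E_\epsilon(x)\ge\Delta.\tag{8}
$$

Put $\gamma_j=\frac12\Delta+\frac12mC\sum_{l<j}\theta_l^2<\Delta$. We show by induction that $x^j\in V_{\epsilon_j}$ and $E_{\epsilon_j}(x^j)\le\gamma_j$. For $j=0$ this follows from Step 1 and $h^*\ge0$.

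Suppose it holds for $j$. The set

$$
\{x:\max_i g_i(x)\le R\epsilon_j,\ E_{\epsilon_j}(x)\le E_{\epsilon_j}(x^j)\}
$$

is nonempty and compact, and by (8) it lies in the open set $V_{\epsilon_j}$. A minimizer of $E_{\epsilon_j}$ on this set solves Step 2.

Let $x=x^{j+1}$ be any solution of Step 2, and write $\epsilon=\epsilon_j$ and $s=g^+(x)/\epsilon$. By stationarity, $x$ minimizes the convex function $h+\rho\sum_i b_\epsilon'(s_i)g_i$. Comparison with $x^*$ gives

$$
\omega:=\frac{h(x)-h^*}{\rho\epsilon}\le-\sum_i s_ib_\epsilon'(s_i)\le0.\tag{9}
$$

Let $0\le\theta\le\theta_j$ and $\epsilon'=\epsilon/(1+\theta)$. We have $b_{\epsilon'}\le b_\epsilon$, and $u^2b_\epsilon''(u)\le C$ for $0<u\le2R$, $u\ne1$. Taylor's formula and (9) therefore give

$$
\begin{aligned}
E_{\epsilon'}(x)&\le(1+\theta)\omega+\sum_i b_\epsilon((1+\theta)s_i)\\
&\le E_\epsilon(x)+\theta\Big(\omega+\sum_i s_ib_\epsilon'(s_i)\Big)+\tfrac12mC\theta^2\le\gamma_{j+1}<\Delta .
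\end{aligned}
$$

By (8), $\max_i g_i(x)\ne R\epsilon'$ for all these $\theta$. Continuity in $\theta$ gives $x\in V_{\epsilon_{j+1}}$, and the induction is complete.

The stated bounds follow from (9) and (5). Since $\sum_j\theta_j=\infty$, we have $\epsilon_j\to0$, and (6) gives $x^j\to x^*$. ∎

## 4 Worst-case examples

**Theorem 4.1.** *Fix $k>1$.*

*(a) For every $m\ge1$ and $1<R<R_m$, there is a $C^1$ problem in one variable with $m$ constraints and a strict local solution at which $0<\Lambda<\infty$ and some $\rho\ge R\Lambda$ is not admissible.*

*(b) For every $\gamma\in(0,1)$ and all large $m$, there is a linear program with $m$ constraints, $\dim M=2$ and $\Lambda=1$, for which $\rho=(1-\gamma)R_m$ is not admissible.*

*(c) There is $c_k>0$ such that, for all large $m$, some linear program with two variables, $m$ constraints (repetitions allowed) and $\Lambda=1$ has no admissible $\rho\le c_kR_m$.*

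*The programs in (b) and (c) have a unique solution and satisfy Slater's condition.*

The three examples below prove the three parts. In each of them $x^*=0$ and $f(0)=1$. Admissibility, $\Lambda$ and $M$ depend only on the data near $0$, so $f$ may be modified elsewhere to make it nonnegative.

**Example 4.1.** Choose $r$ with $1/R_m<r<1/R$. Put

$$
\delta=\tfrac12(1/R-r),\qquad \sigma=r^{q-1},\qquad Q(s)=B(s)-rs .
$$

Then $Q\le0$ on $[0,\sigma]$, the maximum of $Q$ on $[\sigma,\infty)$ is $Q(1/r)$, and

$$
Q(1/r)+(m-1)Q(\sigma)=\Delta(1/r)<0 .
$$

Take $K>2$ so large that $1/K<\sigma$, $Q(K)\le Q(\sigma)$ and $4\sum_{l\ge1}K^{1/2-l}\le\delta$. Consider the polygonal path in $\mathbb R^m$ that runs along the diagonal from $K^{-1}\mathbf 1$ to $\sigma\mathbf 1$, and then raises the coordinates from $\sigma$ to $K$ one at a time. Along the whole path, $\sum_iQ(s_i)\le0$.

Parametrize this path by a $C^1$ map $g:[1,2]\to\mathbb R^m$ whose derivative vanishes at the endpoints and corners, with every $g_i$ nondecreasing and $\sum_i g_i$ strictly increasing. Extend $g$ by $g(2x)=K^2g(x)$ for $x>0$, and by $g(x)=0$ for $x\le0$. Since $K^2>2$, the extension is $C^1$.

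Let $\epsilon_l=K^{-2l}$ and

$$
\Omega(t)=\sum_{l\in\mathbb Z}\epsilon_lB(t/\epsilon_l).
$$

For $s>0$ we have $B(s)/s\le2\min\{s^{1/2},s^{-1/2}\}$ and $\psi(s)\le\min\{s,1/s\}$. So the series converges, and $\Omega'(t)=\sum_l\psi(t/\epsilon_l)$ is bounded and continuous on $(0,\infty)$. Moreover $\Omega(K^2t)=K^2\Omega(t)$, and $\Omega(t)\le B(t)+\delta t$ on $[1/K,K]$ by the choice of $K$. Hence

$$
\sum_i\Omega(g_i(x))\le(r+\delta)\sum_i g_i(x)\tag{10}
$$

on $[1,2]$, and by scaling for all $x$.

Near $0$ define the $C^1$ functions

$$
h(x)=1+(\min\{x,0\})^2-\sum_i\big(\Omega(g_i(x))+\delta g_i(x)\big),\qquad f=h^{1/k}.
$$

The feasible set is $x\le0$, and $0$ is a strict local solution. By (10), $\Lambda\le r+2\delta=1/R$.

By (3), for $t>0$ the derivative of $\Omega(t)+\delta t-p^k_{\epsilon_l}(t)$ is at least $\delta-kt^{k-1}$. Thus $F_{\epsilon_l}(\cdot,1)$ is strictly decreasing on a neighborhood of $0$ that does not depend on $l$. So $\rho=1\ge R\Lambda$ is not admissible. Theorem 2.4 then forces $\Lambda>0$, and (a) is proved. ∎

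The remaining examples have the form

$$
g(x)=Gx,\qquad f(x)=1-\tfrac1k\,\lambda^\circ\cdot Gx,\tag{11}
$$

where $G$ is injective and $\lambda^\circ\ge0$. If $L$ denotes the range of $G$, then $M=(\lambda^\circ+L^\perp)\cap\mathbb R^m_+$.

**Lemma 4.2.** *For the problem (11), let $x_\epsilon\to0$ be local minimizers of $F_\epsilon(\cdot,\rho)$ along a sequence $\epsilon\to0$, and put $s^\epsilon=Gx_\epsilon/\epsilon$. Along a subsequence, $\psi(s^\epsilon)\to y\in M/\rho$. If also $s^\epsilon\to s$, then $s\in L$, $y=\psi(s)$, and the following hold.*

*(i) If $v\in L$ and $v_i=0$ whenever $0<s_i\le1$, then $v_i=0$ whenever $s_i>1$.*

*(ii) $\#\{i:s_i>1\}\le(2k-1)\,\#\{i:s_i\le1\}$.*

*Proof.* The assertions about $y$ follow from stationarity and (3).

At a local minimizer, the right second derivative in every direction is nonnegative. Here $h$ is $C^2$ near $0$, and $A''$ is bounded on bounded sets. Multiplying that derivative by $\epsilon/\rho$, we obtain

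$$
\sum_iB''(s_i^\epsilon)v_i^2\ge-o(1)
$$

uniformly for bounded $v\in L$, where $B''(1)$ denotes the appropriate one-sided value. Now $B''(s_i^\epsilon)\to0$ if $s_i\le0$, and $B''(s_i^\epsilon)\to-1/s_i^2$ if $s_i>1$. This gives (i).

For (ii), take $v=s^\epsilon$. The quantity $u^2B''(u)$ equals $-1$ for $u>1$ and never exceeds $2k-1$. ∎

**Example 4.2.** Let $R>1$, $r=1/R$ and $D=\lceil4R\rceil$, and let $N\ge qR^q\ln(2eR)$ be an integer. We construct a program with $m=N+D+3$ constraints and $\Lambda=1$ for which $\rho=R$ is not admissible. This proves (b), because for $R=(1-\gamma)R_m$ equation (2) gives

$$
qR^q\ln(2eR)+D+3=\big((1-\gamma)^q+o(1)\big)m .
$$

*Construction.* For $r\le t\le1$ put

$$
\kappa(t)=\Big(\frac qN\ln\frac e{t-r/2}\Big)^{1/q}.
$$

Then $0<\kappa\le r$ and $-N\kappa^{q-1}\kappa'=1/(t-r/2)$. The function $\kappa$ is decreasing. It is strictly convex because $\tau(\ln(e/\tau))^{1/(2k)}$ is strictly increasing on $(0,1)$.

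Let $t_j=r+j(1-r)/D$, so that $t_j-t_{j-1}\le r/4$. Let $\kappa_j$ be the affine function agreeing with $\kappa$ at $t_{j-1}$ and $t_j$, and denote its slope by $-\beta_j$. Then $\beta_1>\dots>\beta_D>0$. For $t\in[r,1]$, we have $\kappa_j(t)=\max_l\kappa_l(t)$ exactly when $t\in[t_{j-1},t_j]$.

Both $\kappa$ and $|\kappa'|$ decrease. So on $[t_{j-1},t_j]$ the product $N\beta_j\kappa_j(t)^{q-1}$ lies between $1/(t_j-r/2)$ and $1/(t_{j-1}-r/2)$. Therefore

$$
\frac1{t-r/4}\le N\beta_j\kappa_j(t)^{q-1}\le\frac1{t-3r/4}\qquad(t_{j-1}\le t\le t_j).\tag{12}
$$

Label the coordinates of $\mathbb R^m$ by $0,1,\dots,D$, two symbols $\alpha,\omega$, and a set $S$ of $N$ further indices. For a small $\delta\in(0,r/4]$, define the affine map $y(t,z)$ by

$$
\begin{gathered}
y_0=\delta(t-r),\qquad y_j=\delta(z-\kappa_j(t))\quad(1\le j\le D),\\
y_\alpha=t,\qquad y_\omega=r-\delta(t+z),\qquad y_i=z\quad(i\in S).
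\end{gathered}
$$

The gradients of $y_0,\dots,y_D$ with respect to $(t,z)$ are pairwise linearly independent.

In (11), take $\lambda^\circ=R\,y(r,\kappa(r))$, and let the columns of $G$ be a basis of $L=\{\partial_ty,\partial_zy\}^\perp$. For $\rho=R$, the set $Y=M/\rho$ consists of the nonnegative vectors $y(t,z)$. It is a two-dimensional polygon containing the strictly positive vector $y(1,1)$, so $0$ is the unique solution. It is bounded, so Slater's condition holds by Gordan's theorem. Finally, $y_\alpha\ge r$ on $Y$, while $\|y(r,\kappa(r))\|_\infty=r$ for small $\delta$. Hence $\Lambda=1$.

*The limit equation.* Suppose that $\rho=R$ is admissible, and let $y=y(t,z)$ be the limit in Lemma 4.2. Since $y\in[0,1]^m$, we have $r\le t\le1$, $\kappa(1)\le z\le1$ and $y_\omega\ge r/2$. The set $Z=\{i:y_i=0\}$ is contained in $\{0,\dots,D\}$ and has at most two elements.

The coordinates $s_i^\epsilon$ with $i\notin Z$ are bounded, since $\psi(s_i^\epsilon)$ has a positive limit. The gradients indexed by $Z$ are independent, so the equations of $L$ bound the remaining coordinates. We may thus assume that $s^\epsilon\to s$.

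Call $i$ *large* if $s_i>1$, in which case $s_i=1/y_i$. Otherwise either $i\in Z$ and $s_i\le0$, or $s_i=y_i^{q-1}\in(0,1]$. The condition $s\in L$ reads

$$
s_\alpha+\delta s_0+\delta\sum_{l=1}^D\beta_ls_l=\delta s_\omega,\qquad
\sum_{i\in S}s_i+\delta\sum_{l=1}^Ds_l=\delta s_\omega .
$$

Here $0<s_\omega\le2/r$, and $s_i\ge z^{q-1}\ge\kappa(1)^{q-1}$ for $i\in S$. For small $\delta$, the second equation forces $s_l<0$ for some $l\in\{1,\dots,D\}$.

Let $j\ge1$ be the largest element of $Z$. Then $z=\kappa_j(t)$, and (12) applies. Subtracting $\beta_j$ times the second equation from the first gives

$$
s_\alpha+\delta s_0+\delta\sum_{l=1}^D(\beta_l-\beta_j)s_l-\beta_j\sum_{i\in S}s_i=O(\delta).\tag{13}
$$

Here and below, the constants in $O(\delta)$ depend only on $k$, $R$ and $N$.

*Case 1: none of $0,\dots,j-1$ is large.* The terms of (13) with these indices have positive coefficients and $s_l\le1$, so they are bounded above by $O(\delta)$. The terms with $l>j$ are negative. Since $s_\alpha\le1/t$, (12) shows that the left side of (13) is at most

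$$
\frac1t-\frac1{t-r/4}+O(\delta)\le-\frac r4+O(\delta).
$$

This is impossible for small $\delta$.

*Case 2: some $l\in\{0,\dots,j-1\}$ is large.* We claim that $0<s_i\le1$ for every index $i\notin\{l,j\}$. Suppose this fails for $i$. The gradients of $y_l$ and $y_j$ span $\mathbb R^2$, so some $v\in L$ is supported on $\{i,l,j\}$ and has $v_i\ne0$. By Lemma 4.2(i), $v_l=0$ and $i$ is not large. Thus $i\in Z$, and the gradients of $y_i$ and $y_j$ are parallel. This contradiction proves the claim.

It follows that $s_i=z^{q-1}$ on $S$, and that the terms of (13) with index in $\{0,\dots,D\}\setminus\{l\}$ are $O(\delta)$. The term with index $l$ equals $1/(t-r)$ if $l=0$. If $l\ge1$, it equals

$$
\frac{\beta_l-\beta_j}{\kappa_j(t)-\kappa_l(t)}\ge\frac1{t-r},
$$

because $\kappa_j-\kappa_l$ has slope $\beta_l-\beta_j$ and is nonpositive at $r$. By (12), this term exceeds $\beta_j\sum_{i\in S}s_i$. The left side of (13) is therefore at least $s_\alpha-O(\delta)\ge r^{q-1}-O(\delta)$. This too is impossible for small $\delta$, and (b) is proved. ∎

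**Example 4.3.** Let $D=\lceil\log_2(8m)\rceil$, $\nu=\lfloor m/(4kD)\rfloor$ and $N=m-1-\nu D$. For large $m$ we have $\nu\ge1$ and $N>(2k-1)(\nu D+1)$. Consider

$$
\begin{aligned}
\min\quad&1-(x_1+Nx_2)/k\\
\text{s.t.}\quad&x_1\le0,\\
&x_2\le0&&(N\text{ copies}),\\
&x_2-2^{-j}x_1\le0&&(\nu\text{ copies for each }j=1,\dots,D).
\end{aligned}
$$

This has the form (11), with $\lambda^\circ$ equal to $1$ on the first $N+1$ constraints and $0$ on the rest. The unique solution is $0$, and $(-1,-1)$ is a Slater point. Every multiplier of the first constraint is at least $1$, so $\Lambda=1$.

Suppose that $\rho$ is admissible and $\rho^q\le2^{-2k-3}\nu$. Put $r=1/\rho$ and $(\sigma^\epsilon,u^\epsilon)=x_\epsilon/\epsilon$. In the limit $y$ of Lemma 4.2, the first coordinate is at least $r$ and the others sum to $Nr>0$. Hence $\sigma^\epsilon$ is bounded, and then so is $u^\epsilon$. A cluster point $(\sigma,u)$ satisfies

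$$
\psi(\sigma)=r+\nu\sum_{j=1}^D2^{-j}\psi(u-2^{-j}\sigma),\qquad
N\psi(u)+\nu\sum_{j=1}^D\psi(u-2^{-j}\sigma)=Nr.\tag{14}
$$

The first equation gives $r\le1$ and $r^{q-1}\le\sigma\le1/r$. Lemma 4.2(ii) gives $u\le1$. Since $\psi$ is nondecreasing on $(-\infty,1]$ and $\nu D\le N$, the second equation gives $u>0$ and $r/2\le u^{2k-1}\le r$. Thus

$$
1\le\sigma/u\le2\rho^q\le2m,
$$

and some $j\in\{1,\dots,D\}$ satisfies $u/4<2^{-j}\sigma\le u/2$. Multiplying the first equation of (14) by $\sigma$, we obtain

$$
1\ge\sigma\psi(\sigma)>\nu\,\frac u4\Big(\frac u2\Big)^{2k-1}\ge\frac{\nu\,(r/2)^q}{2^{2k+1}}\ge\frac{\nu}{2^{2k+3}\rho^q}\ge1,
$$

a contradiction. As $\nu$ is of order $m/\ln m$, part (c) follows. ∎

## 5 Conclusions

For $k>1$, the logarithmic smoothing gives the $k$-th power penalty function an asymptotic local exactness that the unsmoothed function lacks. At a strict local solution with $\Lambda<\infty$, the worst-case ratio of the required parameter to the $l_1$ parameter is exactly $R_m$ among $C^1$ problems. For convex programs with a unique solution, the ratio is bounded by an absolute constant when the multiplier set has dimension at most one. Its worst case is $(1-o(1))R_m$ already in dimension two.

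We do not claim that the constant $42$ is optimal. Nor do we claim a computational advantage over smoothings of the $l_1$ penalty function, and Algorithm 3.1 is analyzed only with exact stationary points.
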